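# How Much Does Fresh Information Cost in Mobile Crowd-Learning with Random Prices?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile crowd-learning provider pays selfish users to visit $N$ points of interest and report their prices. Li and Liu analyzed a reward that is linear in the age of information. With one user per slot, no queueing and prices in $[0,1]$, their bound shows that spending $b\le 1$ per slot gives age $O(N/b)$. In the same setting, we determine how far any mechanism with nonnegative rewards can improve on this bound, for two models of random prices.

For i.i.d. prices with a continuous law of full support, we find the exact optimal trade-off between spending and maximum age as $N\to\infty$. For uniform prices and $b\le1/2$, the optimum is asymptotic to $N/\sqrt{2b}$, and the linear reward gives twice this age.

For prices that follow independent reflected random walks with Laplace steps and correlation time $L$, the optimal age is $\Theta(N\min\{1/b,\,L+b^{-1/2}\})$, uniformly in $N$, $L$ and $b\le 1$. A tuned linear reward attains this order. However, for large $L$ and sufficiently large $N$, multiplying the reward rate by a constant can multiply both the mean and the maximum age by $\Theta(L^{1/4})$.

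## I. Introduction

Services that list fuel or parking prices learn them from the customers who use the list. Customers prefer a point of interest (PoI) whose recorded price is low. A PoI with a high record is therefore seldom visited, and its age of information (AoI) grows. Li and Liu [1] proposed paying $\beta$ per unit of age for each report. In their deterministic case, with prices in $[0,1]$, they proved that the time-average maximum age is at most $N-1+1/\beta$. This mechanism spends $b=\beta(N-1)$ per slot, so the guarantee reads
$$\overline\Delta_{\max}\le (N-1)(1+1/b).\tag{1}$$

The bound approaches the Round-Robin value $N-1$ only when the average payment far exceeds the whole price range. For smaller budgets, it leaves three questions open:

1) What is the least age that any mechanism can obtain with budget $b$?
2) How close does the linear reward come to that age?
3) Does a larger reward rate always give fresher information?

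The difficulty is that the cost of redirecting a user depends on the records, and the records are a biased sample of the prices. Low records are overwritten quickly and high ones persist. A provider can exploit this bias, so a lower bound must cover every way of shaping the records. Our results, all for the queue-free case of [1], are as follows.

- We prove an accounting inequality for arbitrary prices. Every mechanism pays at least the amount by which the reported prices exceed the best records that users passed over.

- For i.i.d. continuous prices and $N\to\infty$, we find the optimal maximum age exactly and give a mechanism that attains it. If $\Pr\{p\ge x\}=(1-x)^\alpha$ and $b\le\mathbb E[p]$, the linear reward loses exactly a factor $1+\alpha$.

- For reflected random-walk prices with Laplace steps, we find the optimal mean and maximum ages up to absolute constants, for every $N\ge2$.

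- In the same model, with $L$ and then $N$ large, the answer to question 3) is negative by an unbounded factor.

The table summarizes the last two results. It gives the order of the age divided by $N$, for large $L$ and then large $N$. Here $c_0$ and $C_0$ are absolute constants.

| Budget $b$ | Best mechanism | Linear reward spending $b$ |
|---|---|---|
| $c_0/L\le b\le 1$ | $1/b$ | $1/b$ |
| $C_0L^{-3/2}\le b\le c_0/L$ | $L$ | $\sqrt{L/b}$ |
| $L^{-2}\le b\le c_0L^{-3/2}$ | $L$ | $L$ |
| $b\le L^{-2}$ | $b^{-1/2}$ | $b^{-1/2}$ |

Section II discusses earlier work, and Section III gives the model. Section IV develops the accounting. Sections V–VII prove the three theorems, and Section VIII concludes.

## II. Related Work

**a) Paying for Fresh Information:** The closest work is [1] and its journal version [2], which also treats the total age. Both compare the linear reward with a planner who directs users for free. We compare it with the best mechanism on the same budget. Wang and Duan [3] and Li and Duan [4] optimize age-dependent payments when users have private sampling or travel costs. Those costs are exogenous, whereas ours are created by earlier reports. Li, Duan and Shroff [5] design side payments for customers who learn queue lengths. To our knowledge, (1) is the best previous maximum-age guarantee in the present model, and no budget-dependent lower bound for general mechanisms was known.

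**b) Incentivized Exploration:** Frazier et al. [6] characterize the trade-off between payments and discounted reward for myopic agents in a Bayesian bandit problem. Our question is an analogue for freshness. Slivkins and Upfal [7] use reflected random walks to model changing arms, without incentives. The equation $\mathbb E(p-x)^+=b$ in Section V is Weitzman's reservation-value equation [8].

**c) Priority Lists:** With i.i.d. prices and no reward, the records evolve as Barabási's priority list [9]. Its connection to record processes is used in [10], and queues with aging priorities are studied in [11]. The scores in Lemma 2 are observations with a linear trend, as in [12]. The limiting level of the linear reward in Theorem 1 solves the same equation as the frontier of an earliest-deadline-first queue [13]. These works do not consider payments.

## III. Network Model and Problem Statement

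We use the deterministic case of [1, Section V]. There are $N\ge2$ PoIs, one user arrives in each slot, and nobody queues. PoI $n$ has price $p_n[t]\in[0,1]$. Let $u_n[t]$ be the last slot before $t$ in which this price was reported. The record and the age of PoI $n$ are
$$r_n[t]=p_n[u_n[t]],\qquad \Delta_n[t]=t-1-u_n[t].$$
Initially $u_n[0]=-n$. The $N$ ages are always distinct, so their mean is at least $(N-1)/2$.

A *mechanism* posts rewards $w_n[t]\ge0$. These may depend on the price law, on all past reports and on independent randomness. As in [1], the user takes the records at face value and selects
$$n(t)\in\arg\max_n\,(w_n[t]-r_n[t]).$$
She receives $w_{n(t)}[t]$ and reports $P_t=p_{n(t)}[t]$. Let $\mathcal F_t$ be the history of reports, rewards and choices just before $P_t$ is revealed.

For a random sequence $X_t$, write
$$\langle X_t\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[X_t].$$
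The *rate* of a sequence of events $E_t$ is $\langle\mathbf 1_{E_t}\rangle$. A mechanism's *spending* is $\langle w_{n(t)}[t]\rangle$. Its maximum and mean ages are
$$\overline\Delta_{\max}=\big\langle\max_n\Delta_n[t]\big\rangle,\qquad \overline\Delta_{\rm avg}=\Big\langle\frac1N\sum_n\Delta_n[t]\Big\rangle .$$
Let $\Delta^*(b)$ be the infimum of $\overline\Delta_{\max}$ over all mechanisms that spend at most $b$.

A *session* is a maximal run of slots in which the same PoI is chosen. The *gap* of the visit in slot $t$ is $g_t=t-u_{n(t)}[t]$. A session starts in slot $t\ge1$ exactly when $g_t\ge2$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

*A Motivating Example (Waiting for High Prices):* Let prices be i.i.d. uniform, and suppose that every record except the current PoI's is at least $1-\delta$. Users return to the current PoI for free until it reports a price of at least $1-\delta$, which takes $1/\delta$ slots on average. A payment of about $\delta$ then moves the next user to the oldest PoI. Spending of order $\delta^2$ thus buys age of order $N/\delta$, well below (1).

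## IV. Payments under General and Linear Mechanisms

Let $\ell_t=\min_{n\ne n(t)}r_n[t]$ be the best record passed over in slot $t$. It is $\mathcal F_t$-measurable and constant during a session.

**Lemma 1 (Accounting).** *For any price processes, a mechanism that spends at most $b$ satisfies*
$$\langle (P_t-\ell_t)^+\rangle\le b,\tag{2}$$
$$\big\langle |P_t-\ell_t|\,\mathbf 1_{\{n(t+1)\ne n(t)\}}\big\rangle\le 2b.\tag{3}$$

*Proof.* Since rewards are nonnegative, the user's choice implies
$$w_{n(t)}[t]\ge r_{n(t)}[t]-\min_n r_n[t].\tag{4}$$
In slot $t$, the sum of the records changes by $P_t-r_{n(t)}[t]$, and this sum stays in $[0,N]$. Also, $\min_n r_n[t+1]=\min\{P_t,\ell_t\}$. Hence
$$\sum_{t<T}\Big(r_{n(t)}[t]-\min_n r_n[t]\Big)=\sum_{t<T}(P_t-\ell_t)^++O(N),\tag{5}$$
which gives (2).

If $n(t+1)\ne n(t)$, the next user chooses a record of at least $\ell_t$ while the record $P_t$ is available. By (4), she is paid at least $(\ell_t-P_t)^+$. Adding the resulting bound to (2) gives (3). ∎

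Now consider the linear mechanism $w_n[t]=\beta\Delta_n[t]$ with $\beta=b/(N-1)$. Denote its ages by $\overline\Delta^{\rm lin}_{\max}(b)$ and $\overline\Delta^{\rm lin}_{\rm avg}(b)$. Give the report of slot $s\ge -N$ the *score* $P_s+\beta s$. Call the $N-1$ records not chosen in slot $t$ *retained*. Let $Z_t$ be their least score, and put
$$x_t=Z_t-\beta t,\qquad y_t=1-x_t .$$

**Lemma 2 (Structure of the Linear Mechanism).** *For any price processes:*

*(a) The retained scores are the $N-1$ largest scores reported before slot $t$. In particular, $Z_t$ is nondecreasing.*

*(b) We have $0<y_t\le1+b$ and $\max_n\Delta_n[t+1]\le y_t/\beta$.*

*(c) If $P_t<x_t$, the session continues and $y_{t+1}=y_t+\beta$. If $P_t>x_t$, the session ends.*

*(d) The spending equals $b$, and $\langle(P_t-x_t)^+\rangle=b$.*

*Proof.* We have $\beta\Delta_n[t]-r_n[t]=\beta(t-1)-(r_n[t]+\beta u_n[t])$. The user therefore overwrites the record of least score. This gives (c), and (a) follows by induction.

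Every score reported before slot $t$ is below $1+\beta t$, and the last $N-1$ scores are at least $\beta t-b$. This bounds $y_t$. A retained record satisfies $1+\beta u_n[t]\ge Z_t$, so its next age $t-u_n[t]$ is at most $y_t/\beta$. This proves (b).

As observed in [1], the total age changes by $N-1-\Delta_{n(t)}[t]$ in slot $t$. The total age is bounded, so the spending is $\beta(N-1)=b$. Finally, the sum of the retained scores increases by $(P_t-x_t)^+$ in slot $t$, and it stays within a bounded distance of $bt$. ∎

Part (b) recovers (1) on every sample path.

## V. Cost of Freshness: Memoryless Prices

In this section, prices are i.i.d. over PoIs and slots, with a continuous distribution whose support is $[0,1]$. Put
$$G(x)=\Pr\{p\ge x\},\qquad \psi(x)=\mathbb E(p-x)^+ .$$
For $b>0$, define
$$f(b)=\inf\big\{\mathbb E[1/G(X)]:\ \mathbb E[\psi(X)]\le b\big\},$$
where $X$ ranges over random variables with finitely many values in $[0,1)$. The function $f$ is finite, nonincreasing and convex.

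**Theorem 1 (Exact Trade-off for Memoryless Prices).** *Fix such a price law and $0<b\le\mathbb E[p]$. Let $x_*$ solve $\psi(x_*)=b$. Then*
$$\lim_{N\to\infty}\frac{\Delta^*(b)}N=f(b),\qquad \lim_{N\to\infty}\frac{\overline\Delta^{\rm lin}_{\max}(b)}N=\frac{1-x_*}{b}.$$

*Proof.* We construct a mechanism, prove a matching lower bound, and then evaluate the linear reward. Under every mechanism, $P_t$ is independent of $\mathcal F_t$. The reports are therefore i.i.d., and $\langle(P_t-\ell_t)^+\rangle=\langle\psi(\ell_t)\rangle$.

**Step 1):** Fix $x\in[0,1)$. Designate one PoI $n$, offer $r_n[t]-\min_m r_m[t]+2^{-t}$ there, and offer nothing elsewhere. The user strictly prefers the designated PoI. After each report of at least $x$, designate the next PoI in cyclic order.

After $N$ such reports, $\ell_t\ge x$ forever. By (5), the spending is at most $\psi(x)$. The last $N$ reports of at least $x$ come from all $N$ PoIs, so $\overline\Delta_{\max}\le N/G(x)$. Drawing $x$ from the law of $X$ at time zero and optimizing gives $\Delta^*(b)\le Nf(b)$.

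**Step 2):** Consider any mechanism that spends at most $b$. Extend $(P_s)$ to an i.i.d. sequence indexed by all integers, and set
$$e_t=\sup_{d\ge N}\ \sup_x\Big|\frac1d\sum_{j=1}^d\mathbf 1_{\{P_{t-j}\ge x\}}-G(x)\Big|.$$
Its mean $\eta_N$ depends neither on $t$ nor on the mechanism. By the Glivenko–Cantelli theorem and bounded convergence, $\eta_N\to0$.

Let $D_t=1+\max_n\Delta_n[t]\ge N$. The passed-over records are $N-1$ distinct reports from the last $D_t$ slots, and each is at least $\ell_t$. Therefore
$$N-1\le D_t\,(G(\ell_t)+e_t).\tag{6}$$

Let $-\nu\le 0$ be a subgradient of $f$ at $b$, and put $\Lambda=f(b)+\nu b$. For every $x\in[0,1)$,
$$1/G(x)\ge f(\psi(x))\ge\Lambda-\nu\psi(x).$$
The map $z\mapsto\min\{\Lambda,1/z\}$ is $\Lambda^2$-Lipschitz on $(0,\infty)$, so (6) yields
$$\frac{D_t}{N-1}\ge\Lambda-\nu\psi(\ell_t)-\Lambda^2e_t .$$
Averaging and using (2), we obtain
$$\overline\Delta_{\max}+1\ge(N-1)\big(f(b)-\Lambda^2\eta_N\big).$$

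**Step 3):** By Lemma 2(a), $x_t\ge x$ exactly when at least $N-1$ indices $j\ge1$ satisfy $P_{t-j}-\beta j\ge x$. For $x<1$ and large $t$, the number of such indices is a sum of independent indicators with mean
$$\sum_{j\ge1}G(x+\beta j)=\frac{\psi(x)}\beta+O(1)=(N-1)\frac{\psi(x)}b+O(1).$$
The function $\psi$ is strictly decreasing on $(-\infty,1)$. By Chebyshev's inequality, $x_t\to x_*$ in probability as $N\to\infty$, uniformly over large $t$. Lemma 2(b) now gives $\beta\overline\Delta^{\rm lin}_{\max}(b)\le1-x_*+o(1)$.

Conversely, fix a small $\delta>0$. With probability tending to one, some $j$ with $\beta j\in[1-x_*-3\delta,\,1-x_*-2\delta]$ has $P_{t-j}\ge1-\delta$, and also $x_t<x_*+\delta$. That report is then retained. Hence $\beta\overline\Delta^{\rm lin}_{\max}(b)\ge1-x_*-3\delta-o(1)$. Letting $\delta\downarrow0$ completes the proof. ∎

**Remark 1.** If $G(x)=(1-x)^\alpha$ with $\alpha>0$, then $1/G$ is a convex decreasing function of $\psi$. Jensen's inequality gives
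$$f(b)=\big((1+\alpha)b\big)^{-\alpha/(1+\alpha)},\qquad \frac{1-x_*}b=(1+\alpha)f(b).$$
For uniform prices, as in the motivating example of [1], the two limits are $1/\sqrt{2b}$ and $2/\sqrt{2b}$. Letting $\alpha$ grow shows that the linear reward has no constant-factor guarantee valid for all price laws.

## VI. Cost of Freshness: Diffusing Prices

Records are most useful when prices persist. Fix an integer $L\ge2$, put $\sigma=L^{-1/2}$, and let
$$p_n[t+1]=\varphi(p_n[t]+\xi_n[t]).\tag{7}$$
Here $\varphi$ is the distance to the nearest even integer, so the walk is reflected at $0$ and $1$. The steps are i.i.d. with density $e^{-|z|/\sigma}/(2\sigma)$. The $N$ chains are independent and stationary, with uniform marginals. A price forgets its past in about $L$ slots. Set $c_0=10^{-5}$.

**Theorem 2 (Optimal Order for Diffusing Prices).** *Let prices follow (7), let $N\ge2$ and $0<b\le1$, and put $\Phi=\min\{1/b,\ L+b^{-1/2}\}$.*

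*(a) If $b\le c_0L^{-3/2}$, then $\overline\Delta^{\rm lin}_{\max}(b)\le CN(L+b^{-1/2})$.*

*(b) Every mechanism that spends at most $b$ has $\overline\Delta_{\rm avg}\ge cN\Phi$.*

*(c) Some linear mechanism that spends at most $b$ has $\overline\Delta_{\max}\le CN\Phi$. Hence $\Delta^*(b)=\Theta(N\Phi)$.*

Choices depend on prices only through past reports. Given $\mathcal F_t$, each price path therefore continues from its last report as an independent copy of the chain. We need the following estimates, in which $k_s(p,\cdot)$ is the $s$-step transition density.

**Lemma 3 (Price Estimates).** *For the chain (7) with any starting price $p[0]$:*

*(a) $k_s\le1+\sqrt{L/s}$ for $s\ge1$, and $2/3\le k_s\le4/3$ for $s\ge L$.*

*(b) $\Pr\{\max_{i\le s}|p[i]-p[0]|\ge a\}\le2s/(La^2)$.*

*(c) Let $I\subseteq[0,1]$ be an interval of length $\delta$, and let $W\ge L$ be an integer. The chain visits $I$ in slots $1,\dots,W$ with probability at most $3\delta W$. If $\delta W\ge1$, it visits $I$ in slots $L+1,\dots,L+W$ with probability at least $1/11$.*

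*(d) $k_s(p,z)\le e^{|z-z'|/\sigma}k_s(p,z')$ for $z,z'\in[0,1]$.*

*(e) If $p[0]\le x$, then $\mathbb E(p[1]-x)^+\le\sigma\Pr\{p[1]>x\}$.*

*Proof.* Since the steps are symmetric, the chain has the law of $\varphi$ applied to an unreflected walk. Its cosine expansion is
$$k_s(p,z)=1+2\sum_{j\ge1}(1+\pi^2j^2/L)^{-s}\cos(\pi jp)\cos(\pi jz).$$
Bernoulli's inequality gives $|k_s-1|\le2\sum_{j\ge1}(1+\pi^2j^2s/L)^{-1}$. Comparison with an integral bounds this by $\sqrt{L/s}$. For $s\ge L$, it is also at most $2\sum_j(\pi j)^{-2}=1/3$. This proves (a).

Part (b) is Kolmogorov's inequality, since $\varphi$ is 1-Lipschitz and a step has variance $2/L$.

By (a), the mean number of visits to $I$ in slots $1,\dots,W$ is at most $\delta(W+2\sqrt{LW})\le3\delta W$. Let $V$ count the visits in slots $L+1,\dots,L+W$. Then $\mathbb EV\ge2\delta W/3$, and the Markov property gives $\mathbb EV^2\le(1+6\delta W)\mathbb EV$. If $\delta W\ge 1$, it follows that $\Pr\{V>0\}\ge(\mathbb EV)^2/\mathbb EV^2\ge2/21$. This proves (c).

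The density $k_1(p,\cdot)$ is a sum of translates of the step density, and each translate satisfies (d). So does $k_s(p,\cdot)$, which is a mixture of such sums.

For $z\ge p$, summing the translates shows that $k_1(p,z)$ is proportional to $\cosh((1-z)/\sigma)$. For $p\le x<1$, the conditional mean excess over $x$ is therefore $\sigma\tanh((1-x)/(2\sigma))\le\sigma$. The case $x\ge1$ is trivial. This proves (e). ∎

The next lemma expresses the obstacle facing every mechanism. A session can end cheaply only when its price is close to a target fixed at its start.

**Lemma 4 (Session Rate).** *Consider a mechanism that spends at most $b$, and let $E_t\in\mathcal F_t$ be events on which a session starts in slot $t$. Suppose that on $E_t$, with conditional probability at least $q$,*
$$|p_{n(t)}[s]-\ell_t|\ge\delta\quad\text{for } s=t,\dots,t+W-1 .$$
*Then the rate of $E_t$ is at most $(1/W+2b/\delta)/q$.*

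*Proof.* When the displayed event occurs, the session either lasts more than $W$ slots or ends with $|P_s-\ell_s|\ge\delta$. Sessions of the first kind have rate at most $1/W$, because sessions are disjoint. By (3), those of the second kind have rate at most $2b/\delta$. ∎

*Proof of Theorem 2.* Step 1 proves (a) by a drift argument. Steps 2 and 3 give lower bounds for small and large budgets. Step 4 combines them.

**Step 1):** Let $b\le c_0L^{-3/2}$ and $\tau=\max\{1600\,bL,\ 40\sqrt b\}$. Then $\tau\le\sigma/2$. Fix a slot $t_0$, condition on $\mathcal F_{t_0}$, and put
$$z=\min\{Z_{t_0},\ 1-2\tau+\beta t_0\}.$$
Call a report in a slot $t\ge t_0$ a *trial* if its score is at least $z$. Call it a *success* if its score is at least $z+\tau$.

By Lemma 2(a) and (c), a session can end only at a trial. Every report in $[1-2\tau,1]$ is a trial. Repeated use of Lemma 3(c) therefore bounds the conditional mean wait for the next trial by $H=22(L+1/\tau)$.

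The price threshold for a trial is $x=z-\beta t\le1-2\tau$. By Lemma 3(d),
$$\Pr\{x\le P_t<x+\tau\mid\mathcal F_t\}\le e\,\Pr\{P_t\ge x+\tau\mid\mathcal F_t\}.$$
Each trial is thus a success with conditional probability at least $1/4$. The mean time needed for $N-1$ successes is at most $4(N-1)H$.

Put $W=\lceil8(N-1)H\rceil$. By Markov's inequality and Lemma 2(a), $Z_{t_0+W}\ge z+\tau$ with probability at least $1/2$. Moreover,
$$\beta W\le9bH=198\,b(L+1/\tau)\le\tau/4 .$$

Let $V_i=(y_{iW}-2\tau)^+$. We always have $V_{i+1}\le V_i+\tau/4$. With conditional probability at least $1/2$, we have $V_{i+1}\le(V_i-3\tau/4)^+$. Hence
$$\mathbb E[V_{i+1}^2-V_i^2\mid\mathcal F_{iW}]\le-\frac\tau2V_i+\frac5{16}\tau^2 .$$
Telescoping gives $\langle V_i\rangle\le5\tau/8$. Between multiples of $W$, the process $y_t$ rises by at most $\tau/4$, so $\langle y_t\rangle\le3\tau$. Lemma 2(b) gives $\overline\Delta^{\rm lin}_{\max}(b)\le3\tau(N-1)/b$, which proves (a).

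**Step 2):** Consider any mechanism that spends at most $b\le L^{-2}$. Take $W=\lceil b^{-1/2}\rceil\ge L$ and $\delta=1/(12W)$. Apply Lemma 3(c) from the slot before a session starts. It shows that every session satisfies the hypothesis of Lemma 4 with $q=1/2$. The rate of sessions is therefore at most
$$2(1/W+24bW)\le98\sqrt b .$$

The number of PoIs with age below $D$ is at most one plus the number of sessions started in the last $D$ slots. Choose $D=\lfloor(N-1)/(196\sqrt b)\rfloor$. On average, at least $(N-1)/2\ge N/4$ PoIs then have age at least $D$. Since also $\overline\Delta_{\rm avg}\ge1/2$, we obtain
$$\overline\Delta_{\rm avg}\ge cNb^{-1/2}.\tag{8}$$

**Step 3):** Consider any mechanism that spends at most $b$, where $1/L\le b\le1$. We show that
$$\overline\Delta_{\rm avg}\ge cN/b.\tag{9}$$
If $L<10^4$, this follows from $\overline\Delta_{\rm avg}\ge(N-1)/2$. Otherwise, put $M=\lfloor L/10^4\rfloor$ and $\delta=1/1200$.

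We first bound the rate of visits with gap above $M$. At such a visit, $P_t$ has conditional density at most $150$, by Lemma 3(a). Thus $|P_t-\ell_t|\ge2\delta$ with probability at least $1/2$. By Lemma 3(b), with probability at least $1/2$ the price then moves by less than $\delta$ during the next $\lfloor\delta^2L/4\rfloor$ slots. Lemma 4 bounds the rate of these visits by
$$4\Big(\frac4{\delta^2L}+\frac{2b}\delta\Big)\le C_1b,\tag{10}$$
where $C_1$ is an absolute constant.

Let $v_n[t]$ be the first slot at or after $t$ in which PoI $n$ is chosen, and put $\Gamma_n[t]=v_n[t]-u_n[t]$, possibly infinite. We measure fractions of pairs $(n,t)$ by averaging over $n$ and applying $\langle\cdot\rangle$. We may assume that $a=\overline\Delta_{\rm avg}$ is finite. Set $D=\lceil400a\rceil\le402a$.

Over more than $D$ consecutive slots of one inter-report interval, the age averages at least $D/2$. Pairs with $\Gamma_n[t]>D$ therefore form a fraction at most $2a/D\le1/200$.

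By (10), pairs with $M<\Gamma_n[t]\le D$ form a fraction at most $C_1bD/N$. If $C_1bD/N>1/200$, then (9) holds. We may therefore assume that all but a fraction $1/100$ of the pairs satisfy
$$\Gamma_n[t]\le\min\{M,D\}.\tag{11}$$

Let $n'$ be the cyclic successor of $n$. Consider the event that $p_n\ge2/3$ and $p_{n'}\le1/3$ throughout $[t-M,t+M]$. It occurs if the two prices start this interval in $[3/4,1]$ and $[0,1/4]$, respectively, and each moves by less than $1/12$. By Lemma 3(b), its probability is at least
$$\tfrac1{16}(1-576M/L)^2>\tfrac1{20}.$$
For a fraction at least $1/20-2/100=3/100$ of the pairs, this event occurs and (11) holds for both $n$ and $n'$.

For such a pair, the user in slot $v_n[t]$ chooses a record of at least $2/3$, while the record of $n'$ is at most $1/3$. By (4), she is paid at least $1/3$. Each payment is counted by at most $D$ pairs. Therefore $b\ge N/(100D)$, and (9) follows.

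**Step 4):** Part (b) follows from (9) when $b\ge1/L$, and from (8) when $b\le L^{-2}$. In between, $\Phi\le2L$, and we apply (9) with budget $1/L$.

For (c), use (1) when $b\ge1/L$. When $b<1/L$, we have $\Phi\ge\max\{L,b^{-1/2}\}$, and we apply (a) with budget $\min\{b,c_0L^{-3/2}\}$. ∎

**Remark 2.** For $1/L\le b\le1$, no mechanism improves (1) by more than a constant factor. For $L^{-2}\le b\le1/L$, the optimal age stays of order $NL$, although the budget varies by a factor $L$. These cheap records are older than the correlation time. Indeed, once $N$ exceeds an absolute constant, part (b) shows that a budget $b\le1$ can give $\overline\Delta_{\rm avg}\le L$ only if $b\ge cN/L$.

## VII. A Larger Reward Can Give Staler Information

The mechanism in Step 4 sometimes leaves most of its budget unspent. We now show that the linear reward needs to do so. Set $C_0=2000$.

**Theorem 3 (Non-Monotonicity of the Linear Reward).** *Let prices follow (7), and suppose that $C_0L^{-3/2}\le b\le c_0/L$. There is an $N_0(L,b)$ such that, for all $N\ge N_0(L,b)$,*
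$$cN\sqrt{L/b}\le\overline\Delta^{\rm lin}_{\rm avg}(b)\le\overline\Delta^{\rm lin}_{\max}(b)\le CN\sqrt{L/b}.$$
*In particular, for $L\ge(C_0/c_0)^2$ and $N$ sufficiently large, both ages are $\Theta(NL)$ at $b=c_0L^{-3/2}$ and $\Theta(NL^{5/4})$ at $b=C_0L^{-3/2}$.*

*Proof.* Fix $L$ and $b$, and let $N\to\infty$, so that $\beta\to0$. Call a sequence of events *rare* if its rate is $o(1)$. Call a visit a *repeat* if $g_t=1$, *warm* if $2\le g_t<L$, and *cold* if $g_t\ge L$. Steps 1–3 prove the upper bound, and Steps 4–6 prove the lower bound.

**Step 1):** Warm visits are rare. Suppose that slot $t$ is warm, and let $s=t-g_t$. The report of slot $s$ is retained in slot $s+1$ and overwritten in slot $t$. Its score therefore lies in $[Z_s,Z_{s+L}]$. Consequently,
$$0\le P_s-x_s\le\sqrt\beta\qquad\text{or}\qquad Z_{s+L}-Z_s>\sqrt\beta .$$
The first event has probability at most $(1+\sqrt L)\sqrt\beta$, by Lemma 3(a). Since $Z_t-\beta t$ is bounded, $\langle Z_{s+L}-Z_s\rangle=\beta L$. The second event therefore has rate at most $L\sqrt\beta$. Distinct slots $t$ give distinct slots $s$, which proves the claim.

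**Step 2):** Fix $h\in[1/L,1]$ and $0\le a_1<a_2$, and call a report *high* if it is at least $1-h$. We claim that, outside a rare event,
$$\#\{s:\ a_1<\beta(t-s)\le a_2,\ P_s\ge1-h\}\ \ge\ \frac{h(a_2-a_1)}{200\,\beta L}.\tag{12}$$

Divide this window into blocks of $2L+1$ slots, discarding any remainder. There are $m=(1+o(1))(a_2-a_1)/(\beta(2L+1))$ blocks. Consider a block starting in slot $s_0$. Given $\mathcal F_{s_0}$, let $q_{\rm h}$, $q_{\rm w}$ and $q_{\rm c}$ be the probabilities that it contains a high report, a warm visit and a cold visit, respectively.

By Lemma 3(c) with $W=L$, the price of PoI $n(s_0)$ reaches $[1-h,1]$ during the block with probability at least $1/11$. If it does, either that price is reported or a new session starts in the block. Thus
$$q_{\rm h}+q_{\rm w}+q_{\rm c}\ge1/11 .$$
Applying Lemma 3(a) at the first cold visit gives $q_{\rm h}\ge(2h/3)q_{\rm c}$. Together, these inequalities give $q_{\rm h}+q_{\rm w}\ge2h/55$.

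Add the number of blocks with a high report to the number with a warm visit. By Chebyshev's inequality for bounded martingale differences, this sum is at least $hm/30$ with probability $1-o(1)$, uniformly over large $t$. By Step 1 and Markov's inequality, it is rare that more than $hm/60$ blocks contain a warm visit. Outside a rare event, there are thus at least $hm/60$ high reports, which implies (12).

**Step 3):** Put $\varepsilon=20\sqrt{bL}$, so that $1/L\le\varepsilon\le1/8$. Apply (12) with $h=a_2=\varepsilon$ and $a_1=0$. Outside a rare event, at least $2(N-1)$ past reports have score at least $1+\beta t-2\varepsilon$. By Lemma 2(a), the event $y_t>2\varepsilon$ is rare. Lemma 2(b) then gives
$$\overline\Delta^{\rm lin}_{\max}(b)\le\frac{2\varepsilon+o(1)}\beta\le CN\sqrt{L/b}.$$

**Step 4):** Consider a cold visit with $y_t\le2\varepsilon$, and put $W=\lfloor L/64\rfloor+1$. By Lemma 3(a), $P_t\le1/4$ with conditional probability at least $1/6$. By Lemma 3(b), the price then stays below $1/2$ in slots $t,\dots,t+W-1$ with probability at least $1/2$.

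In these slots, $x_s\ge3/4-\beta W\ge1/2$ for large $N$. So, with probability at least $1/12$, the session covers all $W\ge L/64$ slots, and $y_s\ge y_t$ throughout by Lemma 2(c). Since sessions are disjoint, for every $\theta\ge0$ we have
$$\frac L{768}\,\big\langle\mathbf 1_{\{t\text{ cold},\ \theta<y_t\le2\varepsilon\}}\big\rangle\le\big\langle\mathbf 1_{\{y_t>\theta\}}\big\rangle.\tag{13}$$
Taking $\theta=0$ and using Steps 1 and 3, we find that sessions have rate at most $768/L+o(1)$.

**Step 5):** We split the identity $b=\langle(P_t-x_t)^+\rangle$ of Lemma 2(d) by type of visit. The summands are at most $2$, so warm visits and slots with $y_t>2\varepsilon$ contribute $o(1)$.

At a repeat, the previous report has the least score, so $P_{t-1}\le x_t+\beta$. Lemma 3(e) gives
$$\mathbb E[(P_t-x_t)^+\mid\mathcal F_t]\le\beta+\sigma\Pr\{P_t>x_t+\beta\mid\mathcal F_t\}.$$
The event on the right ends the session. By Step 4, repeats contribute at most $768\sigma/L+o(1)\le0.4\,b+o(1)$. Here we used $b\ge C_0L^{-3/2}$.

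At a cold visit with $y_t\le2\varepsilon$, Lemma 3(a) gives $\mathbb E[(P_t-x_t)^+\mid\mathcal F_t]\le y_t^2$. Put $\theta=\sqrt{bL}/100$. Cold visits with $y_t\le\theta$ contribute at most $768\,\theta^2/L<0.08\,b$.

For large $N$, cold visits with $\theta<y_t\le2\varepsilon$ must therefore contribute at least $b/2$. Their rate is at least $b/(8\varepsilon^2)=1/(3200L)$. By (13),
$$\big\langle\mathbf 1_{\{y_t>\theta\}}\big\rangle\ge c.\tag{14}$$

**Step 6):** The hypotheses force $L\ge(C_0/c_0)^2$, and hence $\theta/2\ge1/L$. Apply (12) with $h=a_2=\theta/2$ and $a_1=\theta/4$. Outside a rare event, it gives at least $\theta^2/(1600\beta L)\ge cN$ reports. Each has score at least $1+\beta t-\theta$ and was made more than $\theta/(4\beta)$ slots before $t$.

When $y_t>\theta$, these scores exceed $Z_t$. The reports are then all retained, so they are the current records of distinct PoIs. By (14),
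$$\overline\Delta^{\rm lin}_{\rm avg}(b)\ge c\Big(\frac\theta{4\beta}-1\Big),$$
which is at least a constant times $N\sqrt{L/b}$ for large $N$. The assertion for $b=c_0L^{-3/2}$ follows from Theorem 2(a) and (b). ∎

**Remark 3.** The proof has an informal reading. When $y_t\approx y$ with $\sigma\le y\le1/4$, a session lasts about $L$ slots and overshoots its threshold by about $\sigma+y^2$. The term $\sigma$ comes from prices that climb across the threshold. The term $y^2$ comes from prices found above it on arrival. The retained scores must gain $b$ per slot, so $bL\approx\sigma+y^2$. Once $bL$ exceeds a suitable multiple of $\sigma$, the value of $y$ must rise from order $\sigma$ to order $\sqrt\sigma$. The maximum age, about $y/\beta$, rises by a factor $\sigma^{-1/2}=L^{1/4}$.

**Remark 4.** Steps 1–3 use only $1/L\le\varepsilon\le1/8$. For large $L$, they therefore also cover $c_0L^{-3/2}\le b\le C_0L^{-3/2}$. Combining this with (1) and Theorem 2 identifies the worst loss of the linear reward in this model:
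$$\sup_{0<b\le1}\ \limsup_{N\to\infty}\ \frac{\overline\Delta^{\rm lin}_{\max}(b)}{\Delta^*(b)}=\Theta(L^{1/4})\qquad(L\to\infty).$$
We have not optimized the constants. With our values, Theorem 3 applies only to very large $L$.

## VIII. Conclusion

We determined how much freshness a reward budget can buy in the queue-free model of Li and Liu. For memoryless continuous prices, the trade-off is exact in the limit of many PoIs. For reflected walks with Laplace steps, it is tight up to absolute constants for every number of PoIs. In the second model, the linear reward has the optimal order when its rate is tuned, but a constant-factor increase in that rate can increase the age by an unbounded factor. The corresponding trade-off with queues remains open, because congestion can redirect users without payment and inequality (4) then fails.
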